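# How many convex envelopes does simultaneous convexification need? Sharp rates and an application to gas networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex hull of the graph of $m$ continuous functions on a compact convex set in $\mathbb R^n$ is described by the convex envelopes of all linear combinations of these functions. We determine how many combinations are needed to describe it within distance $\varepsilon$. For $m\ge2$ and uniformly bounded data, the worst case has order $\varepsilon^{-\theta}$ with $\theta=\min\{m-1,\frac{m-1}2+\frac n4\}$, up to a power of $\log(1/\varepsilon)$ if $n=2(m-1)$. For semialgebraic data, and more generally for data definable in an o-minimal structure, the exponent is at most $(m-1)/2$ for every $n$, with a constant that depends on the instance. If such an instance has a full-dimensional hull, its exact order is $\varepsilon^{-d/2}$, where $d$ is the dimension of the set of normalized combinations that occur in extreme valid inequalities. For a junction of three gas pipes with two flows ranging over a box, the order is $\varepsilon^{-1/2}$ if all flow directions are fixed. It is $\varepsilon^{-1}$ if one of these two flows changes sign and the other directions remain fixed.

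**Keywords** Mixed-integer nonlinear programming · Simultaneous convexification · Convex envelope · Approximation of convex bodies · Gas network optimization

## 1 Introduction

Global solvers for mixed-integer nonlinear problems obtain lower bounds from convex relaxations. A typical substructure of such a problem is a system $z=g(x)$ of $m$ equations, where $x$ ranges over a compact convex set $D\subseteq\mathbb R^n$. The usual relaxation treats the components of $g$ one at a time. The best possible relaxation is the convex hull of the graph of $g$, and its construction is known as simultaneous convexification.

Tawarmalani [17] studied this hull, including situations in which the individual functions already determine it. Exact semidefinite descriptions are available for some quadratic systems, for instance in two variables [1] and for separable functions on a simplex [5,9]. In general, Ballerstein [4] showed that the hull is described by the convex envelopes of all linear combinations $\alpha^\top g$. Liers, Martin, Merkert, Mertens and Michaels [14] turned this description into a separation method. They derived the required envelopes for a junction in a gas network and obtained substantially better bounds.

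The description uses a continuum of multipliers $\alpha$, whereas any computation uses finitely many. This leads to a question that does not appear to have been studied. How many multipliers are needed so that the resulting bound is within $\varepsilon$ of the optimal value for every normalized linear objective? The number of aggregations in an exact description has been investigated for systems of quadratic inequalities [6], but those results do not give approximation rates for envelopes.

Two upper bounds follow from classical arguments. A net on the unit sphere gives $O(\varepsilon^{-(m-1)})$ multipliers. The polytope approximation theorem of Dudley [12], see also [7], gives $O(\varepsilon^{-(n+m-1)/2})$ linear inequalities, and hence that many multipliers. If only one value of $x$ were of interest, the same theorem would give $O(\varepsilon^{-(m-1)/2})$. The difficulty is that one set of multipliers has to serve all values of $x$.

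We show that, in the worst case, each variable adds $1/4$ to the exponent $(m-1)/2$ until the exponent $m-1$ is reached. This improves both classical bounds whenever $n<2(m-1)$. Our upper and lower bounds agree up to constants, except for a logarithmic gap when $n=2(m-1)$. The upper bound uses a volume product of polar bodies, an idea that we take from the work of Arya, da Fonseca and Mount on polytope approximation [2,3]. The lower bound uses a discrete version of Whitney's construction of a function with an interval of critical values [18].

A fixed model written with the usual elementary functions behaves better. For data definable in an o-minimal structure, the exponent never exceeds $(m-1)/2$. If the hull is full-dimensional, we identify the exponent of each instance as half the dimension of a set of multipliers. The main step is a Lipschitz parametrization of definable families of compact sets. It extends to several parameters a one-parameter argument used by Kurdyka [13] and by Daniilidis and Drusvyatskiy [8]. As an application, we compute the exponent for the gas junction of [14] and for its analogues of higher degree.

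Section 2 states the problem and gives a criterion for a set of multipliers to be accurate. Section 3 treats the worst case over continuous functions, and Sect. 4 treats definable functions. Gas junctions are the subject of Sect. 5.

## 2 Relaxations from finitely many linear combinations

Throughout, $n\ge1$ and $m\ge2$, the set $D\subseteq\mathbb R^n$ is nonempty, compact and convex, and $g:D\to\mathbb R^m$ is continuous. We write $\|\cdot\|$ for the Euclidean norm, $B$ for the unit ball of $\mathbb R^{n+m}$ and $\mathbb S$ for the unit sphere of $\mathbb R^m$. Standard facts on convex bodies can be found in [16].

Let $\operatorname{vex}_D$ denote the convex envelope on $D$. As in [14], put

$$
Y_g:=\operatorname{conv}\{(x,g(x))\mid x\in D\},\qquad
M_g(\alpha):=\{(x,z)\mid x\in D,\ \alpha^\top z\ge\operatorname{vex}_D[\alpha^\top g](x)\}.
$$

Ballerstein's result states that $Y_g=\bigcap_{\alpha\in\mathbb S}M_g(\alpha)$.

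**Definition 1** For $A\subseteq\mathbb S$, let
$$Y_g(A):=(D\times\mathbb R^m)\cap\bigcap_{\alpha\in A}M_g(\alpha).$$
We denote by $N_g(\varepsilon)$ the smallest cardinality of a set $A\subseteq\mathbb S$ with $Y_g(A)\subseteq Y_g+\varepsilon B$.

This inclusion holds exactly if, for every linear objective of norm one, the minima over $Y_g(A)$ and over the graph of $g$ differ by at most $\varepsilon$.

Let $\sigma(c):=\max_{p\in Y_g}c^\top p$ be the support function of $Y_g$. We split $c\in\mathbb R^{n+m}$ as $c=(c_x,c_z)$. If $c_z\neq0$, we call $\mu(c):=-c_z/\|c_z\|$ the *multiplier* of $c$. Put

$$C(A):=\{c\mid c_z=0\ \text{ or }\ \mu(c)\in A\}.$$

**Observation 1** *It holds that $Y_g(A)=\{y\mid c^\top y\le\sigma(c)\text{ for all }c\in C(A)\}$.*

*Proof* The vectors with $c_z=0$ describe $D\times\mathbb R^m$. The envelope $\operatorname{vex}_D[\alpha^\top g]$ is lower semicontinuous, so it is the supremum of the affine minorants of $\alpha^\top g$. The largest such minorant with slope $\beta$ is $\beta^\top x-\sigma(\beta,-\alpha)$. □

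As in Dudley's construction, we work with the points at distance one from $Y_g$. For $q\in\mathbb R^{n+m}$, let $p_q$ be the nearest point of $Y_g$ and let $c_q:=q-p_q$. Then $\sigma(c_q)=c_q^\top p_q$. Define

$$
\Sigma:=\{q\mid \|c_q\|=1\},\qquad
f_q(c):=\big(\sigma(c)-c^\top p_q\big)+\tfrac12\|c-c_q\|^2 .
$$

Both summands are nonnegative. The function $f_q$ is convex and vanishes exactly at $c_q$. Expanding the square gives

$$f_q(c)=\sigma(c)+\tfrac12\|c\|^2-q^\top c+\tfrac12\|c_q\|^2. \tag{1}$$

**Lemma 1** *Let $0<t\le1/8$. If for every $q\in\Sigma$ there is $c\in C(A)$ with $f_q(c)\le t$, then $Y_g(A)\subseteq Y_g+2tB$.*

*Proof* Let $y\in Y_g(A)$ have distance $s>0$ from $Y_g$. Then $y=p_q+sc_q$ for some $q\in\Sigma$. The corresponding $c$ satisfies $\|c-c_q\|\le1/2$, so $c^\top c_q\ge1/2$. By Observation 1,
$$s/2\le c^\top(y-p_q)\le\sigma(c)-c^\top p_q\le t.\qquad\square$$

If $A$ is an $\varepsilon$-net of $\mathbb S$, then for every $q\in\Sigma$ there is $c\in C(A)$ with $\|c-c_q\|\le\varepsilon$. This vector satisfies $f_q(c)\le\varepsilon\operatorname{diam}(Y_g)+\varepsilon^2/2$. Lemma 1 therefore gives

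$$N_g(\varepsilon)=O(\varepsilon^{-(m-1)}), \tag{2}$$

with a constant that depends only on $m$ and on a bound for the diameter of $Y_g$.

## 3 The worst case for continuous functions

Let $N_{n,m}(\varepsilon)$ be the supremum of $N_g(\varepsilon)$ over all $D\subseteq[-1,1]^n$ and all continuous $g:D\to[-1,1]^m$. We first state its order of growth. The upper and lower bounds are proved in Sects. 3.1 and 3.2, where all implicit constants depend only on $n$ and $m$. Section 3.3 concerns differentiable functions.

**Theorem 1** *Let $\theta:=\min\{m-1,\frac{m-1}2+\frac n4\}$. The following statements hold as $\varepsilon\to0$.*

1. *If $n\ne2(m-1)$, then $N_{n,m}(\varepsilon)=\Theta(\varepsilon^{-\theta})$.*
2. *If $n=2(m-1)$, then $N_{n,m}(\varepsilon)$ is $O(\varepsilon^{-\theta})$ and $\Omega\big((\varepsilon\log(1/\varepsilon))^{-\theta}\big)$.*
3. *In both cases, there is a single continuous function $g$ on a box with $\log N_g(\varepsilon)/\log(1/\varepsilon)\to\theta$.*

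### 3.1 Upper bound

Fix $0<\varepsilon\le1/16$. For $q\in\mathbb R^{n+m}$, consider

$$
S_q:=\{c\mid f_q(c)\le\varepsilon\},\qquad
\|u\|_q:=\frac1\varepsilon\max_{c,c'\in S_q}u^\top(c-c').
$$

The set $S_q$ is a convex body contained in $c_q+\sqrt{2\varepsilon}\,B$. The function $\|\cdot\|_q$ is a norm with unit ball $\varepsilon(S_q-S_q)^\circ$, where the circle denotes the polar body. The next lemma shows that these norms vary slowly. It is an analogue of the overlap property of the Macbeath regions used in [2,3].

**Lemma 2** *If $\|q'-q\|_q\le1/2$, then $f_{q'}\le2\varepsilon$ on $S_q$ and $f_q\le2\varepsilon$ on $S_{q'}$. Moreover, $\frac12\|\cdot\|_q\le\|\cdot\|_{q'}\le2\|\cdot\|_q$.*

*Proof* By convexity, for $t\ge1$ we have

$$\{c\mid f_q(c)\le t\varepsilon\}\subseteq c_q+t(S_q-c_q). \tag{3}$$

Hence the function $h(c):=(q'-q)^\top(c-c_q)$ satisfies $|h|\le\frac12\max\{\varepsilon,f_q\}$. By (1), $f_{q'}=f_q-h+\kappa$ for a constant $\kappa$. Since $\min f_{q'}=0$, we get
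$$\kappa=-\min(f_q-h)\in[0,\varepsilon/2].$$
It follows that $f_{q'}\le2\varepsilon$ on $S_q$. If $f_q(c)>2\varepsilon$, then $f_{q'}(c)\ge f_q(c)/2>\varepsilon$, which proves the second claim. The comparison of the norms follows from (3) with $t=2$, applied at $q$ and at $q'$. □

For $q\in\Sigma$, let $v_q\in(0,1]$ be the normalized spherical measure of $\{\mu(c)\mid c\in S_q,\ c_z\ne0\}$. A set $S_q$ with small $v_q$ is hard to hit with a random multiplier. We show that few such sets have to be considered.

**Lemma 3** *There are $q_1,\dots,q_J\in\Sigma$ with the following properties.*

1. *For every $q\in\Sigma$ there is an index $j$ with $f_q\le2\varepsilon$ on $S_{q_j}$.*
2. *$\sum_{j}1/v_{q_j}=O(\varepsilon^{-(m-1)-n/2})$.*

*Proof* For $q\in\Sigma$, put $T_q:=\{q'\mid\|q'-q\|_q\le1/10\}$. If $q'\in T_q$, then $f_q(c_{q'})\le2\varepsilon$ by Lemma 2, so $\|c_{q'}-c_q\|\le2\sqrt\varepsilon$. Thus all sets $T_q$ lie in the shell
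$$\{y\mid |\operatorname{dist}(y,Y_g)-1|\le2\sqrt\varepsilon\}.$$
By Steiner's formula, this shell has volume $O(\varepsilon^{1/2})$.

For $c\in S_q$, the vector $c_x$ lies in a ball of radius $\sqrt{2\varepsilon}$, and $\|c_z\|$ lies in a subinterval of $[0,2]$ of length at most $2\sqrt{2\varepsilon}$. Polar coordinates for $c_z$ give
$$\operatorname{vol}(S_q)=O(\varepsilon^{(n+1)/2}v_q).$$
By John's ellipsoid theorem, $\operatorname{vol}(S)\operatorname{vol}((S-S)^\circ)=\Omega(1)$ for all convex bodies $S\subseteq\mathbb R^{n+m}$. Consequently,

$$\operatorname{vol}(T_q)=\Omega\big(\varepsilon^{\,n+m-(n+1)/2}/v_q\big). \tag{4}$$

In particular, these volumes have a positive lower bound. Choose a maximal family $T_{q_1},\dots,T_{q_J}$ of pairwise disjoint sets. Summing (4) and comparing with the volume of the shell proves the second property.

Now let $q\in\Sigma$. By maximality, there is $q'\in T_q\cap T_{q_j}$ for some $j$. Two applications of Lemma 2 give $\|\cdot\|_{q_j}\le2\|\cdot\|_{q'}\le4\|\cdot\|_q$. Hence
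$$\|q-q_j\|_{q_j}\le\tfrac4{10}+\tfrac1{10}=\tfrac12,$$
and Lemma 2 yields the first property. □

*Proof of the upper bounds in Theorem 1* By Lemmas 1 and 3, we have $Y_g(A)\subseteq Y_g+4\varepsilon B$ whenever $C(A)$ meets every $S_{q_j}$. Start with $N$ independent, uniformly distributed multipliers. The set $S_{q_j}$ is missed with probability at most $(1-v_{q_j})^N\le1/(Nv_{q_j})$. Add one multiplier for each missed set. The expected total is
$$N+O(\varepsilon^{-(m-1)-n/2}/N).$$
The choice $N=\lceil\varepsilon^{-(m-1)/2-n/4}\rceil$ gives $N_g(4\varepsilon)=O(N)$. Together with (2), this proves the bounds. □

### 3.2 Lower bound

Put $k:=m-1$. We construct a hull with many flat pieces, no two of which can be served by the same multiplier. Pieces with similar multipliers have to lie over well-separated values of $x$. The following recursion, modeled on [18], provides these values. Let
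$$R_0:=0,\qquad R_t:=2^k(R_{t-1}+2^{nt/2}).$$

**Lemma 4** *For every integer $t\ge0$, there is a map $\pi:\{0,\dots,2^{nt}-1\}^k\to[0,R_t]^n$ with $\|\pi(i)-\pi(i')\|^2\ge\|i-i'\|_\infty$ for all $i,i'$.*

*Proof* The case $t=0$ is trivial. For $t\ge1$, split the domain into $2^{nk}$ translates of the domain for $t-1$. By induction, map each of them into its own cube of side $R_{t-1}$. Arrange these cubes in an array with $2^k$ cubes along each of the $n$ axes, leaving gaps of width $2^{nt/2}$. The array fits into $[0,R_t]^n$. Points in different cubes have squared distance at least $2^{nt}$, which exceeds $\|i-i'\|_\infty$. □

Fix $t\ge1$ and put $L:=2^{nt}$. From $R_t=\sum_{s=1}^t2^{k(t-s+1)+ns/2}$ we obtain $R_t\ge2\sqrt L$ and

$$
R_t=\begin{cases}\Theta(L^{k/n}),&n<2k,\\ \Theta(t\sqrt L),&n=2k,\\ \Theta(\sqrt L),&n>2k.\end{cases} \tag{5}
$$

Define
$$\eta:=R_t^{-2},\qquad b:=\sqrt{\eta/L},\qquad w:=Lb.$$
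Then $wb=\eta$ and $w\le1/2$. Let $\mathcal P_t\subseteq[0,1]^n\times[0,1]^k$ consist of the points

$$
P=(\xi,a)=\big(\pi(i)/R_t,\ bi+2w\nu\big),\qquad i\in\{0,\dots,L-1\}^k,\quad \nu\in\{0,\dots,\lfloor\tfrac1{2w}\rfloor-1\}^k .
$$

There are at least $(4b)^{-k}$ of them. Distinct points $P=(\xi,a)$ and $P'=(\xi',a')$ satisfy

$$\|a-a'\|_\infty\ge b,\qquad \|P-P'\|^2\ge w\|a-a'\|_\infty. \tag{6}$$

Indeed, if $\nu\ne\nu'$, then $\|a-a'\|_\infty\ge w$, which implies both inequalities. If $\nu=\nu'$, then $\|a-a'\|_\infty=b\|i-i'\|_\infty$, and Lemma 4 gives $\|\xi-\xi'\|^2\ge\eta\|i-i'\|_\infty$.

*Proof of the lower bounds in Theorem 1* On $\mathbb R^{n+k}$, consider

$$h_P(y):=2P^\top y-\|P\|^2=\|y\|^2-\|y-P\|^2,\qquad F:=\max_{P\in\mathcal P_t}h_P .$$

Let $P=(\xi,a)$, and let $u$ be one of the $2k$ vectors $\pm\frac w4e_j\in\mathbb R^k$. For $P'\neq P$, (6) gives

$$(h_P-h_{P'})(\xi,a+u)=\|P-P'\|^2+2u^\top(a-a')\ge\tfrac12\|P-P'\|^2>0 .$$

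Thus $F=h_P$ near $(\xi,a+u)$.

For every pair $(P,u)$, choose a small $\tau>0$ such that $F=h_P$ at both points $(\xi\pm\tau e_1,a+u)$. We can make these choices so that all the points $\xi\pm\tau e_1$ are distinct and lie in $D:=[-2,2]^n$. Let $\gamma:D\to[-2,2]^k$ be continuous with $\gamma(\xi\pm\tau e_1)=a+u$ for every pair, and set

$$g(x):=\big(\gamma(x),\,F(x,\gamma(x))\big).$$

All inequalities $z_m\ge h_P(x,z_1,\dots,z_k)$ are valid for $Y_g$. Taking midpoints shows that $Y_g$ contains the points

$$\big(\xi,\ a+u,\ \|P\|^2+2a^\top u\big). \tag{7}$$

The test point $y_P:=(\xi,a,\|P\|^2-\eta/4)$ violates the inequality belonging to $P$ by $\eta/4$. Its distance from $Y_g$ therefore exceeds $\kappa\eta$, for a constant $\kappa>0$ that depends only on $n$ and $m$.

Suppose that $y_P\notin M_g(\alpha)$. The points (7) lie in $M_g(\alpha)$ and have the same $x$-coordinate as $y_P$. Comparing the values of $\alpha^\top z$ gives
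$$\tfrac w4|\alpha_j+2a_j\alpha_m|<\tfrac\eta4\alpha_m\qquad(j=1,\dots,k).$$
Hence $\alpha_m>0$ and $|a_j+\alpha_j/(2\alpha_m)|<b/2$ for all $j$. By (6), a multiplier can exclude at most one test point. We conclude that

$$N_g(\kappa\eta)\ge|\mathcal P_t|\ge\big(R_t\sqrt L/4\big)^k. \tag{8}$$

In the three cases of (5), the right-hand side has order $\eta^{-k/2-n/4}$, $(\eta\log(1/\eta))^{-k}$ and $\eta^{-k}$, respectively. A dilation by a constant factor moves the graph of $g$ into $[-1,1]^{n+m}$. The values of $\eta$ for consecutive $t$ have bounded ratio, and $N_{n,m}$ is monotone. This proves statements 1 and 2.

For statement 3, scale $\mathcal P_t$ by $\lambda_t:=1/(10(t+1)^2)$ and translate it by $1/t$ in the coordinate $x_1$. The $t$-th set then lies in the slab $1/t\le x_1\le1/t+\lambda_t$, which has distance at least $9\lambda_t$ from all other slabs. Let $F$ be the supremum of the functions $h_P$ over all these sets. It is Lipschitz continuous.

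The $t$-th set satisfies (6) with $b,w,\eta$ replaced by $\lambda_tb,\lambda_tw,\lambda_t^2\eta$. By the separation of the slabs, we still have $F=h_P$ near each point $(\xi,a+u)$. Choose an interpolating function $\gamma_t$ as above, with $\|\gamma_t\|_\infty\le2\lambda_t$ and with support within distance $\lambda_t$ of the $t$-th slab. The supports are disjoint, so $\gamma:=\sum_t\gamma_t$ converges uniformly and is continuous.

The resulting $g$ satisfies $N_g(\kappa'\lambda_t^2R_t^{-2})\ge|\mathcal P_t|$ for all $t$ and some $\kappa'>0$. Since $\log R_t$ is asymptotically linear in $t$ and $\log(1/\lambda_t)=O(\log t)$, statement 3 follows from (5), (8) and the upper bound. □

The proof of the upper bound applies to any compact convex set in $[-1,1]^{n+m}$. For $n=1$ and $m=2$, the result has a simple geometric meaning. To determine a bounded convex body in $\mathbb R^3$ within distance $\varepsilon$ from orthogonal projections onto suitably chosen planes through a fixed axis, $\Theta(\varepsilon^{-3/4})$ projections are needed in the worst case.

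### 3.3 Differentiable functions

The functions above oscillate rapidly. With more variables, however, the net bound (2) is attained by functions of any prescribed finite smoothness. We use Whitney's theorem [18] that there is a $C^r$ function on $\mathbb R^{r+1}$ which is not constant on some arc of critical points.

**Proposition 1** *Let $r\ge2$ be an integer and let $n=1+(m-1)(r+1)$. There is a $C^r$ function $g:[-1,1]^n\to\mathbb R^m$ with $N_g(\varepsilon)=\Theta(\varepsilon^{-(m-1)})$.*

*Proof* After rescaling, Whitney's function $W$ takes every value in $[0,1]$ at a critical point in $[-1,1]^{r+1}$. Write $x=(t,y)$ with $y=(y^1,\dots,y^k)$, and put $\omega(y):=(W(y^1),\dots,W(y^k))$. Let $\gamma:[-1,1]\to\mathbb R^k$ be an even polynomial curve through all points $\pm e_j$. Define
$$g(t,y):=\big(\gamma(t),\ \omega(y)^\top\gamma(t)+K\|y\|^2\big),$$
where $K$ is so large that the last component is convex in $y$ on the box for every $t$.

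For $a\in[0,1]^k$, choose $y_a$ with $\omega(y_a)=a$ and $\omega'(y_a)=0$. The gradient inequality at $y_a$ shows that
$$z_m\ge a^\top(z_1,\dots,z_k)+K(2y_a^\top y-\|y_a\|^2)$$
is valid for $Y_g$. The test point $(0,y_a,0,K\|y_a\|^2-\eta)$ thus has distance $\Omega(\eta)$ from $Y_g$, uniformly in $a$.

Since $\gamma$ is even, $Y_g$ contains the points $(0,y_a,\pm e_j,K\|y_a\|^2\pm a_j)$. As before, a multiplier that excludes the test point satisfies $\alpha_m>0$ and $|a_j+\alpha_j/\alpha_m|<\eta$ for all $j$. At least $(2\eta)^{-k}$ multipliers are therefore needed to exclude all test points. The upper bound is (2). □

## 4 The exact rate for definable functions

We now fix an o-minimal structure on the real field and call its sets and maps *definable*. The reader may think of semialgebraic sets. A larger example is the structure $\mathbb R_{\mathrm{an},\exp}$. It contains all functions built from arithmetic operations, absolute values, real powers, exponentials, logarithms and analytic functions restricted to compact boxes. Implicit constants may now depend on $g$ and $D$.

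We use the following standard facts [10,11].

- Definable sets have finite cell decompositions. They also have finite $C^2$ stratifications, in which the frontier of each stratum meets only strata of smaller dimension. Taking the closure preserves dimension.
- A definable family of nonempty sets has a definable selection.
- A definable map on an open set is $C^1$ outside a definable set of smaller dimension. The critical values of a definable $C^1$ map from a manifold to $\mathbb R^\ell$ form a set of dimension less than $\ell$.
- In a definable family of univariate functions, the number of intervals of monotonicity is uniformly bounded.

We also need the Yomdin–Gromov parametrization theorem in the form proved by Pila and Wilkie [15]. It states that a bounded definable set of dimension $\ell$ is the union of the images of finitely many $C^1$ maps on $(0,1)^\ell$ with bounded derivatives.

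### 4.1 Lipschitz families of compact sets

A definable family of compact sets need not depend continuously on its parameter. The next result shows that it can nevertheless be covered by finitely many Lipschitz families, without increasing the number of parameters. In the one-parameter arguments of [8,13], a single selection follows the fastest point of the moving set. We choose several selections that together control all directions.

**Proposition 2** *Let $G\subseteq\mathbb R^m\times\mathbb R^s$ be nonempty, compact and definable. Let $E$ be its projection to $\mathbb R^m$, let $d:=\dim E$, and write $G_a:=\{q\mid(a,q)\in G\}$. Then $E$ is covered by the images of finitely many maps $a:(0,1)^\ell\to E$, with $\ell\le d$, such that $\tau\mapsto G_{a(\tau)}$ is Lipschitz continuous in the Hausdorff metric.*

*Proof* We prove by induction on $\ell$ that every definable subset of $E$ of dimension $\ell$ has such a cover, with at most $\ell$ parameters. The case $\ell=0$ is trivial.

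For $\ell\ge1$, it suffices to treat a cell. A coordinate projection maps it homeomorphically onto a bounded open set $U\subseteq\mathbb R^\ell$, and we index the fibers by $U$. The set
$$H:=\{(a,q)\mid a\in U,\ q\in G_a\}$$
is bounded, definable and closed in $U\times\mathbb R^s$. By induction, we may remove from $U$ any relatively closed definable set of dimension less than $\ell$. We call this *shrinking* $U$.

*Step 1: velocities.* Fix a $C^2$ stratification of $H$. After shrinking $U$, the projection of every stratum to $U$ is a submersion. For $(a,q)\in H$ and $v\in\mathbb R^\ell$, let $V(a,q)v$ be the shortest vector $u$ such that $(v,u)$ is tangent to the stratum at $(a,q)$. This defines a definable $s\times\ell$ matrix function $V$, which is $C^1$ on each stratum.

Let $q(a)\in G_a$ be any definable selection. Outside a set of dimension less than $\ell$, it is $C^1$ and its graph lies locally in one stratum. At such points,

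$$\|V(a,q(a))v\|\le\|q'(a)v\|\qquad\text{for all }v. \tag{9}$$

*Step 2: the velocities are bounded on a generic fiber.* We claim that, after shrinking $U$, we have $\sup_{q\in G_a}\|V(a,q)\|<\infty$ for every $a\in U$.

Otherwise, the supremum is infinite on an open cube $Q$. Choose $q_t(a)\in G_a$, definably in $(t,a)\in(0,\infty)\times Q$, with $\|V(a,q_t(a))\|\ge t$. By (9),
$$\int_Q\|q_t'(a)\|\,da\ge t\operatorname{vol}(Q).$$
On the other hand, consider a coordinate of $q_t$ along a line parallel to an axis. Its values and its number of intervals of monotonicity are bounded independently of $t$ and of the line. By Fubini's theorem, the integral is bounded independently of $t$. This is a contradiction.

*Step 3: finitely many selections control all velocities.* Let $\Lambda(a)\subseteq\mathbb R^\ell$ consist of the coordinate vectors and of all rows of all matrices $V(a,q)$ with $q\in G_a$. This set is bounded and spans $\mathbb R^\ell$. Choose $\lambda_1(a),\dots,\lambda_\ell(a)\in\Lambda(a)$ definably, so that the absolute value of their determinant is at least half its supremum. By Cramer's rule, every element of $\Lambda(a)$ is a linear combination of these vectors with coefficients in $[-2,2]$.

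Choose definable selections $q_j(a)\in G_a$ such that $\lambda_j(a)$ is a coordinate vector or a row of $V(a,q_j(a))$. Shrink $U$ so that all $q_j$ are $C^1$ and satisfy (9). For
$$\Phi(a):=(a,q_1(a),\dots,q_\ell(a)),$$
we then have $|\lambda_j(a)^\top v|\le\|\Phi'(a)v\|$. It follows that

$$\|V(a,q)v\|\le2\ell\sqrt s\,\|\Phi'(a)v\|\qquad\text{for all }(a,q)\in H,\ v\in\mathbb R^\ell. \tag{10}$$

*Step 4: parametrization.* The set $\Phi(U)$ is bounded and definable of dimension $\ell$. It is therefore the union of the images of finitely many $C^1$ maps $\psi:(0,1)^\ell\to\Phi(U)$ with bounded derivatives. Each of them has the form $\psi=\Phi\circ a$, where $a:(0,1)^\ell\to U$ is its first block of coordinates.

Given $\tau_0,\tau_1\in(0,1)^\ell$, put $b(t):=a((1-t)\tau_0+t\tau_1)$. By (10) and the chain rule, there is a constant $K$, independent of $\tau_0$ and $\tau_1$, with

$$\|V(b(t),q)\,b'(t)\|\le K\|\tau_1-\tau_0\|\qquad\text{for all }t\in[0,1],\ q\in G_{b(t)}. \tag{11}$$

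Let $q(0)\in G_{b(0)}$. The time-dependent vector field $(a,q)\mapsto(b'(t),V(a,q)b'(t))$ is tangent to each stratum. Follow its integral curve $(b(t),q(t))$ in the stratum of the starting point. If the curve ceases to exist at a time $t^*\le1$, it has a limit by (11). Since $H$ is closed in $U\times\mathbb R^s$, the limit belongs to $H$. By maximality of the integral curve, it lies in the frontier of the stratum, and hence in a stratum of smaller dimension. We continue from there.

This can happen only finitely often. We thus reach $q(1)\in G_{b(1)}$ with $\|q(1)-q(0)\|\le K\|\tau_1-\tau_0\|$. Exchanging $\tau_0$ and $\tau_1$ completes the proof. □

**Corollary 1** *Let $D$ and $g$ be definable, and let $E\subseteq\mathbb S$ be nonempty, compact and definable of dimension $d$. For $0<\delta\le1$, there is $A\subseteq E$ with $|A|=O(\delta^{-d})$ and the following property. For every $q\in\Sigma$ with $c_q\in C(E)$, there is $c\in C(A)$ with $f_q(c)\le\delta^2/2$.*

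*Proof* The set
$$G:=\{(\alpha,q)\in E\times\Sigma\mid (c_q)_z=-\|(c_q)_z\|\,\alpha\}$$
is compact and definable. It projects onto $E$, because every unit vector equals $c_q$ for some $q\in\Sigma$. Apply Proposition 2 and take grids in the parameter cubes. This gives a set $A$ of size $O(\delta^{-d})$ such that every fiber of $G$ is within Hausdorff distance $\delta$ of a fiber over $A$.

A point $q\in\Sigma$ with $c_q\in C(E)$ lies in some fiber. Hence there is $q'\in\Sigma$ with $c_{q'}\in C(A)$ and $\|q'-q\|\le\delta$. Using $\sigma(c_{q'})=c_{q'}^\top p_{q'}$ and $c_q^\top(p_{q'}-p_q)\le0$, we obtain

$$f_q(c_{q'})\le(c_{q'}-c_q)^\top(p_{q'}-p_q)+\tfrac12\|c_{q'}-c_q\|^2\le\tfrac12\|q'-q\|^2.\qquad\square$$

### 4.2 Essential multipliers

The set $Y_g$ is full-dimensional exactly if $D$ has interior points and no combination $\alpha^\top g$ with $\alpha\neq0$ is affine on $D$. In this case, we can identify the multipliers that determine the rate.

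**Definition 2** Let $Y_g$ be full-dimensional. A valid inequality $c^\top y\le t$ is *extreme* if $(c,t)$ spans an extreme ray of the cone of all valid inequalities for $Y_g$. The set $E_g\subseteq\mathbb S$ of *essential multipliers* consists of the vectors $\mu(c)$ belonging to extreme inequalities with $c_z\neq0$.

Translating the graph of $g$ changes neither $E_g$ nor $N_g$. In the full-dimensional case, we may therefore assume

$$rB\subseteq Y_g\subseteq RB\qquad\text{for some }r,R>0. \tag{12}$$

Up to scaling, the extreme inequalities are then $c^\top y\le1$, where $c$ is an extreme point of the polar body $Y_g^\circ=\{c\mid\sigma(c)\le1\}$.

**Observation 2** *Let $Y_g$ be full-dimensional and let $E\subseteq\mathbb S$ be compact. Then $Y_g(E)=Y_g$ if and only if $E_g\subseteq E$.*

*Proof* By Observation 1, $Y_g(E)$ is the polar of the compact set $Y_g^\circ\cap C(E)$, which contains the origin. It equals $Y_g$ exactly if the convex hull of this set is $Y_g^\circ$. This holds exactly if the set contains every extreme point of $Y_g^\circ$. □

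**Theorem 2** *Let $D$ and $g$ be definable. The following statements hold as $\varepsilon\to0$.*

1. *$N_g(\varepsilon)=O(\varepsilon^{-(m-1)/2})$.*
2. *If $Y_g$ is full-dimensional, then $N_g(\varepsilon)=\Theta(\varepsilon^{-d/2})$, where $d:=\dim E_g\in\{0,\dots,m-1\}$.*

*Proof* Statement 1 follows from Corollary 1 with $E=\mathbb S$ and $\delta=\sqrt\varepsilon$, together with Lemma 1. For statement 2, assume (12). The set $E_g$ is nonempty and definable.

*Upper bound.* Apply Corollary 1 to the closure of $E_g$, with $\delta\le r/(2R)$. Let $y\in Y_g(A)\setminus Y_g$, and write $y=p+s\nu$ with $p=p_y$, $s>0$ and $\|\nu\|=1$.

The vector $\nu/\sigma(\nu)$ belongs to the face $\{c\in Y_g^\circ\mid c^\top p=1\}$ of $Y_g^\circ$. Some extreme point $e$ of this face therefore satisfies $e^\top\nu\ge1/\sigma(\nu)\ge1/R$. It is also extreme in $Y_g^\circ$, and $\|e\|\le1/r$. The point $q:=p+e/\|e\|$ lies in $\Sigma$ and satisfies
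$$p_q=p,\qquad c_q\in C(E_g),\qquad c_q^\top\nu\ge r/R.$$
Choose $c\in C(A)$ with $f_q(c)\le\delta^2/2$. Then $\|c-c_q\|\le\delta$, and hence
$$\frac{sr}{2R}\le c^\top(y-p)\le\sigma(c)-c^\top p\le\frac{\delta^2}2 .$$
Thus $N_g(R\delta^2/r)=O(\delta^{-d})$.

*Lower bound.* Let $F$ be the set of points of $Y_g^\circ$ that are farthest in $Y_g^\circ$ from some point of $\mathbb R^{n+m}$. This set is definable and consists of extreme points. As in the proof of Straszewicz's theorem, it is dense among the extreme points. Indeed, a farthest point from $-tu$ maximizes $u^\top c$ up to $O(1/t)$ as $t\to\infty$. Hence the convex hull of the closure of $F$ is $Y_g^\circ$.

The multipliers of the points of $F$ thus form a dense definable subset of $E_g$, which has dimension $d$. For $j\in\mathbb N$, let $F_j$ consist of the points $c\in F$ with $\|c_z\|\ge1/j$ that are farthest from a point at distance at most $j$. For some fixed $j$, the definable set $\mu(F_j)$ has positive $d$-dimensional Hausdorff measure. Covering it by balls of radius $\delta$ requires $\Omega(\delta^{-d})$ balls.

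Suppose that $Y_g(A)\subseteq Y_g+\varepsilon B$. By (12), $Y_g(A)\subseteq(1+\varepsilon/r)Y_g$. Let $c\in F_j$ be farthest from $c-u$, where $0<\|u\|\le j$. Then

$$\|c'-c\|^2\le2u^\top(c-c')\qquad\text{for all }c'\in Y_g^\circ. \tag{13}$$

In particular, $h:=u^\top c$ is the maximum of $u^\top c'$ over $Y_g^\circ$, and $0<h\le j/r$.

The point $y:=(1+2\varepsilon/r)u/h$ satisfies $c^\top y>1+\varepsilon/r$, so $y\notin Y_g(A)$. By Observation 1, there is $c'\in Y_g^\circ\cap C(A)$ with $c'^\top y>1$. This implies $u^\top c'\ge h(1-2\varepsilon/r)$, and (13) gives
$$\|c'-c\|^2\le4j\varepsilon/r^2.$$
For all sufficiently small $\varepsilon$, independently of $c$, we get $c'_z\neq0$. Then $\mu(c')\in A$ and
$$\|\mu(c')-\mu(c)\|\le2j\|c'-c\|=O(\sqrt\varepsilon).$$
The balls of radius $O(\sqrt\varepsilon)$ around the points of $A$ therefore cover $\mu(F_j)$. Hence $|A|=\Omega(\varepsilon^{-d/2})$. □

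Together with Observation 2, this shows a gap for definable instances with a full-dimensional hull. Either finitely many envelopes describe $Y_g$ exactly, or $N_g(\varepsilon)$ grows at least like $\varepsilon^{-1/2}$.

## 5 Junctions in gas networks

Consider a junction of $m\ge3$ pipes. By flow conservation, we can use $n=m-1$ flows $x_1,\dots,x_n$ as variables and write the last flow as $x_m:=x_1+\dots+x_n$. Up to constant factors, the losses of squared pressure are

$$g_i(x)=|x_i|x_i\quad(i=1,\dots,m),\qquad x\in D=\prod_{i=1}^n[l_i,u_i], \tag{14}$$

where $l_i<u_i$. We call the direction of pipe $i$ *fixed* if $x_i\ge0$ on $D$ or $x_i\le0$ on $D$. Up to the order of the components, the envelopes in [14, Sect. 4] concern the case $m=3$ in which only the first direction is not fixed.

**Theorem 3** *Let $g$ and $D$ be given by (14).*

1. *If $m=3$ and all directions are fixed, then $N_g(\varepsilon)=\Theta(\varepsilon^{-1/2})$.*
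2. *If $m\ge3$, $l_1<0<u_1$, and the directions of pipes $2,\dots,m$ are fixed, then $N_g(\varepsilon)=\Theta(\varepsilon^{-(m-1)/2})$.*

*Proof* Changing the sign of a component of $g$ does not affect $N_g$. We may thus assume $g_i=x_i^2$ for all pipes with fixed direction. On an open subset of $D$, the Hessian of $\alpha^\top g$ is then
$$2\operatorname{diag}(\alpha_1,\dots,\alpha_n)+2\alpha_m\mathbf 1\mathbf 1^\top.$$
Since $n\ge2$, it vanishes only for $\alpha=0$. Thus $Y_g$ is full-dimensional.

The data are semialgebraic, so by Theorem 2 it remains to compute $\dim E_g$. We identify valid inequalities with functions of the form $\alpha^\top g+\text{affine}$ that are nonnegative on $D$. For $\alpha\neq0$, the multiplier of such a function is $\alpha/\|\alpha\|$.

*Statement 1.* These functions are exactly the quadratic polynomials that are nonnegative on the rectangle $D$. Anstreicher and Burer [1] proved that the convex hull of $\{(x,xx^\top)\mid x\in D\}$ is described by the semidefinite constraint together with the linearized products of pairs of bound constraints. The semidefinite constraint corresponds to the squares of affine functions, whose multipliers form a compact curve. By Observation 2, $E_g$ lies in the union of this curve and a finite set.

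Conversely, consider a nonconstant affine function that vanishes at an interior point of $D$. A quadratic polynomial that is nonnegative on $D$ and vanishes on the same line is a multiple of the square of this function. Hence this square is extreme, and the whole curve belongs to $E_g$. Thus $\dim E_g=1$.

*Statement 2.* Fix $p_i\in(l_i,u_i)$ for $2\le i\le n$. Consider positive numbers $v_2,\dots,v_m$, with sum $s$, such that

$$p_i+v_i<u_i\quad(2\le i\le n),\qquad |l_1|<s<\min\{\sqrt2\,|l_1|,\ u_1-l_1\}.$$

These conditions define a nonempty open subset of $\mathbb R^{m-1}$. Put
$$p_1:=l_1+s>0,\qquad p_m:=p_1+\dots+p_n,\qquad \rho:=\frac{s}{2l_1^2-s^2}>0.$$
The point $p:=(p_1,\dots,p_n)$ lies in the interior of $D$. The point $p':=(l_1,p_2+v_2,\dots,p_n+v_n)$ lies in the relative interior of a facet, and its last flow is $p_m-v_m$. Define

$$
\chi(x_1):=|x_1|x_1-2p_1x_1+p_1^2=(x_1-p_1)^2-2\min\{x_1,0\}^2,
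$$
$$
\varphi(x):=\rho\,\chi(x_1)+\sum_{i=2}^m\frac{(x_i-p_i)^2}{v_i}.
$$

We first show that $\varphi$ is nonnegative on $D$. We have $x_1-p_1=(x_m-p_m)-\sum_{i=2}^n(x_i-p_i)$. By the Cauchy–Schwarz inequality, the sum in $\varphi$ is therefore at least $(x_1-p_1)^2/s$. Since $\rho+1/s=2\rho\,l_1^2/s^2$, we get

$$\varphi(x)\ge2\rho\Big(\frac{l_1^2}{s^2}(x_1-p_1)^2-\min\{x_1,0\}^2\Big)\ge0 .$$

The last inequality holds because $|x_1|/(p_1+|x_1|)\le|l_1|/s$ for $l_1\le x_1\le0$. Moreover, $\varphi(p)=\varphi(p')=0$.

Next, we show that $\varphi$ is extreme. Let $\psi=\alpha^\top g+\text{affine}$ be nonnegative on $D$ and vanish at $p$ and $p'$. Its gradient vanishes at $p$, so
$$\psi=\alpha_1\chi(x_1)+\sum_{i=2}^m\alpha_i(x_i-p_i)^2.$$
Its partial derivatives with respect to $x_2,\dots,x_n$ vanish at $p'$. This gives $\alpha_iv_i=\alpha_mv_m=:\lambda$ for $2\le i\le n$. Finally,
$$0=\psi(p')=\alpha_1(s^2-2l_1^2)+\lambda s$$
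gives $\alpha_1=\lambda\rho$. Hence $\psi=\lambda\varphi$, as required.

It follows that the direction of $\alpha=(\rho,1/v_2,\dots,1/v_m)$ belongs to $E_g$. This direction determines the ratios of the numbers $v_i$. It also determines
$$\alpha_1\sum_{i=2}^m\frac1{\alpha_i}=\frac{s^2}{2l_1^2-s^2},$$
and hence $s$. We have thus found an injective semialgebraic map from a nonempty open subset of $\mathbb R^{m-1}$ into $E_g$. Therefore $\dim E_g=m-1$. □

For three pipes, releasing the direction of the first flow raises the number of required envelopes from order $\varepsilon^{-1/2}$ to order $\varepsilon^{-1}$. The segment between $p$ and $p'$ is of the kind found in [14, Sect. 4.2], where minimizing segments join the side $x_1=l_1$ to the region $x_1\ge0$. Statement 2 also shows that the exponent in statement 1 of Theorem 2 is attained for every $m\ge3$.

## 6 Conclusion

We have determined the exponents that govern the number of convex envelopes in simultaneous convexification. For bounded continuous data, the worst-case exponent is $\min\{m-1,\frac{m-1}2+\frac n4\}$. For a fixed definable instance with a full-dimensional hull, it is half the dimension of the set of essential multipliers. The gas junctions (14) in which only the first flow changes sign attain the largest value that is possible for definable data.

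Some questions remain open. For $n=2(m-1)$, our worst-case bounds differ by a factor of order $\log^{m-1}(1/\varepsilon)$. We also do not know the worst-case exponent for all $n$ and $m$ under a uniform Lipschitz bound on $g$. Finally, the results count envelopes and do not bound the cost of computing them. It would be useful to know whether a separation method such as that of [14] can select multipliers at the optimal rate.
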